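# Learning a Stable Linear System from One Trajectory

Claude

*Autonomous unpublished manuscript*

## A Closed-Form and Condition-Free Solution

**Abstract.** This work concerns the identification of a fully observed linear system from one noisy trajectory, when the returned model must be stable and possibly of low rank. Least squares needs no mixing assumption, but it may return an unstable model. The known finite-sample guarantees for tractable stable estimators deteriorate with the stability margin, the transient growth and the conditioning of the noise. We show that, for Gaussian noise, none of these dependences is necessary. A closed-form estimator returns a strictly stable matrix of rank at most $k$. It learns the law of the first $H$ states of any $n$-dimensional, rank-$k$ system of spectral radius at most one, within total variation $\varepsilon$, from $O((nk+k^3\log(2n))H/\varepsilon^2)$ snapshots. This length is optimal up to a constant when $k^2\log(2n)\le n$, even among unconstrained estimators. Without a rank constraint, the noise covariance may be unknown and singular.

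**Keywords:** system identification · stability · proper learning · reduced-rank regression · sample complexity

## 1 Introduction

### 1.1 Context

Many time series are modelled by a recursion of the form

$$x_{t+1}=Ax_t+Bw_t,\qquad t=0,\dots,T-1, \tag{1}$$

where $x_t\in\mathbb R^n$ is observed, the $w_t\sim\mathcal N(0,I_d)$ are independent, and $B\in\mathbb R^{n\times d}$ has full column rank. The noise covariance is $\Sigma=BB^\intercal$. The initial state is deterministic or independent of the noise. We call $A$ *stable* if its spectral radius satisfies $\rho(A)\le1$, and *strictly stable* if $\rho(A)<1$.

An unstable model of a stable system diverges exponentially when it is simulated. One therefore asks the learner to be *proper*, that is, to return a stable matrix. In high dimension one often asks for low rank as well. The natural estimator solves

$$\min_{F:\ \rho(F)\le1,\ \operatorname{rank}(F)\le k}\ \sum_{t=0}^{T-1}\|x_{t+1}-Fx_t\|_2^2. \tag{2}$$

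Both constraints are non-convex. The rank constraint alone has a closed-form solution [6, 7], whereas the stability constraint is usually handled by conservative restrictions or local search.

Closeness of parameters does not guarantee a good simulation, because a stable system can amplify a small error by an arbitrarily large factor. We therefore compare distributions. Let $\mathsf P^H_{A,\Sigma}$ be the law of $(x_1,\dots,x_H)$ under (1) with $x_0=0$, for a horizon $H\ge2$. We seek a stable model whose law is close to $\mathsf P^H_{A,\Sigma}$ in Kullback–Leibler (KL) divergence, and hence in total variation (TV).

### 1.2 Problem Statement and Contributions

Unconstrained least squares learns stable systems without a mixing assumption [20, 22]. The tractable stable estimator of Jongeneel, Sutter and Kuhn [8] has a finite-sample bound, but that bound is not uniform over stable systems, even in dimension two. This leaves two questions.

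1. Can a stable model be computed in polynomial time with essentially the accuracy of least squares, uniformly over all stable systems?
2. How long a trajectory does this require?

**Cost of stability.** We bound the cost of stabilizing the exact low-rank least-squares solution by a quantity read from the data, essentially the leverage of the last snapshot. The bound holds for every sequence of snapshots, and the correction preserves the rank.

**Length of the trajectory.** Under (1), some prefix of the trajectory has a last snapshot of leverage $O((n+k^2\log(2n))/T)$, whatever the stable matrix $A$ of rank at most $k$. The correction is thus of order $1/T$, below the statistical rate $1/\sqrt T$. The resulting sample size involves no norm, stability margin, mixing time or condition number. We prove a matching lower bound for $k^2\log(2n)\le n$.

To our knowledge, these are the first guarantees for a tractable proper learner that are uniform over the class of stable systems. Section 3 reviews earlier estimators. Section 4 states the results, and Section 5 examines two toy models. Proofs are in the appendices.

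## 2 Notations

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudo-inverse, $[M]_k$ for the singular value decomposition (SVD) truncated to $k$ terms, and $\|v\|_M^2=v^\intercal Mv$. Throughout, $1\le k\le n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The Gramians of (1) are

$$\Gamma_t=\sum_{j=0}^{t-1}A^j\Sigma(A^j)^\intercal,\qquad G_H=\sum_{t=1}^{H-1}\Gamma_t\preceq H\Gamma_H .$$

The pair $(A,B)$ is *controllable* if $\Gamma_n\succ0$. This always holds when $\Sigma\succ0$. For $D\in\mathbb R^{d\times n}$ we set $|D|_H^2=\operatorname{tr}(DG_HD^\intercal)$. The chain rule gives

$$\mathrm{KL}\big(\mathsf P^H_{A,\Sigma}\,\big\|\,\mathsf P^H_{A+BD,\Sigma}\big)=\tfrac12|D|_H^2. \tag{3}$$

For a prefix of length $s$ we form

$$\mathbf X_s=(x_0\cdots x_{s-1}),\qquad \mathbf Y_s=(x_1\cdots x_s),\qquad \mathbf W_s=(w_0\cdots w_{s-1}),$$

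together with $V_s=\mathbf X_s\mathbf X_s^\intercal$ and the projector $\Pi_s=\mathbf X_s^\dagger\mathbf X_s$. The *leverage* of the last snapshot is $h_s=x_s^\intercal V_s^{-1}x_s$. We drop the index $s$ when the prefix is fixed.

## 3 State-of-the-Art Estimators

### 3.1 Estimators Enforcing Stability

**Restriction and regularization.** Lacy and Bernstein [10] replace the stable matrices by a convex subset. Van Gestel et al. [28] add a regularizer, and Siddiqi et al. [21] add linear constraints until the solution is stable. These methods have no finite-sample guarantees.

**Local optimization.** Problem (2) without its rank constraint, and the related nearest stable matrix problem, have been treated by local methods [5, 14, 16, 17], which do not certify global optimality. Deciding whether an affine family contains a strictly stable matrix is NP-hard, already for static output feedback [2, 12].

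**Modified moment equations.** The Yule–Walker estimator [29] and the padding method of Maciejowski [13] are stable by construction, but they may distort the estimate strongly. Rong and Solo [19] give a closed-form estimator that is both stable and of reduced rank. Their guarantees are asymptotic, for a fixed system.

**Correction by feedback.** Tanaka and Katayama [23] stabilize an estimate by adding an optimal feedback gain. Jongeneel et al. [8] interpret such a correction as an information projection and give the result closest to ours. Suppose that the trajectory is stationary with light-tailed noise, and that $\|A^j\|\le\tau r^j$ for all $j$, with $r<1$. Their Theorem 2.2 bounds the spectral-norm error by

$$\frac{2\,\mathrm{cond}(\Sigma)\,\tau\sqrt n}{\sqrt{1-r^2}}\ \varepsilon\qquad\text{for}\qquad T\ge\mathrm{cond}(\Sigma)\,\tilde O(n)\log(1/\beta)/\varepsilon^2, \tag{4}$$

with probability $1-\beta$. The bound excludes $\rho(A)=1$. Moreover, $\tau$ can be exponential in $n$ even when $\rho(A)=0$ and $\|A\|=2$.

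### 3.2 Guarantees Without a Stability Constraint

Simchowitz et al. [22] and Sarkar and Rakhlin [20] analyse least squares up to the stability boundary. Their bounds depend logarithmically on Gramians or on the conditioning of a Jordan basis, and the estimate need not be stable. When $\Sigma$ is singular, recovering the parameters can require exponentially many samples [25]. This is a further reason to measure the error between distributions.

## 4 The Proposed Approach

### 4.1 Closed-Form Stable Estimator

Fix arbitrary snapshots $x_0,\dots,x_s$ with $V$ invertible, and set $\mathbf Z=\mathbf Y\Pi$. By [6, Theorem 1], see also [7], the matrix

$$\hat A=[\mathbf Z]_k\mathbf X^\dagger \tag{5}$$

minimizes $\|\mathbf Y-F\mathbf X\|_F$ over the matrices $F$ of rank at most $k$, and $\hat A\mathbf X=[\mathbf Z]_k$. Since $\mathbf X$ and $\mathbf Y$ share all their columns but one,

$$\hat AV\hat A^\intercal=[\mathbf Z]_k[\mathbf Z]_k^\intercal\preceq\mathbf Z\mathbf Z^\intercal\preceq\mathbf Y\mathbf Y^\intercal\preceq V+x_sx_s^\intercal. \tag{6}$$

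Thus $\hat A$ satisfies a Lyapunov inequality up to a term of rank one.

Assume that $(\hat A,B)$ is controllable. For $m\ge n$, define

$$C_m=\sum_{j=0}^{m-1}\hat A^j\Sigma(\hat A^j)^\intercal,\qquad P_m=(\hat A^m)^\intercal C_m^{-1}\hat A^m,\qquad p_m=\operatorname{tr}(\Sigma P_m).$$

The estimator is

$$\tilde A=\hat A-\Sigma(\hat A^m)^\intercal C_{m+1}^{-1}\hat A^{m+1}. \tag{7}$$

The correction in (7) is Kleinman's stabilizing feedback [9], a finite-horizon counterpart of the corrections in [8, 23]. Its stabilizing property is classical. What is new is the control of its cost by

$$\eta=h_s+\operatorname{tr}(\Sigma V^{-1}).$$

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $m\ge n$ and $p=p_m$.*

*i) The matrix $\tilde A$ is strictly stable and has rank at most $k$.*

*ii) We have*
$$\log(1+p)\le\eta+\frac{\log\det(I+VP_n)}{m-n+1}.$$

*iii) If $Hp\le1/2$, then every matrix $A$ of the form $\hat A+BD$ satisfies*
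$$\mathrm{KL}\big(\mathsf P^H_{A,\Sigma}\,\|\,\mathsf P^H_{\tilde A,\Sigma}\big)\le5\,\mathrm{KL}\big(\mathsf P^H_{A,\Sigma}\,\|\,\mathsf P^H_{\hat A,\Sigma}\big)+3(Hp)^2.$$

*iv) If $B=I$, then $\|\tilde A-\hat A\|_F\le p$ and*
$$\|\mathbf Y-\tilde A\mathbf X\|_F^2\le\min_{\operatorname{rank}(F)\le k}\|\mathbf Y-F\mathbf X\|_F^2+p^2\|\mathbf X\|^2.$$

In words, stability is cheap whenever $\eta$ is small, however large or non-normal $\hat A$ may be. The snapshots need not follow any model. Part iv) gives an additive approximation to problem (2) on the prefix, since the minimum shown is at most the constrained one.

### 4.2 Algorithm Evaluating $\tilde A$

The last snapshot of the whole trajectory may have a large leverage, so the algorithm first chooses where to stop.

> **Algorithm 1. Stable low-rank estimator**
>
> **Inputs:** $x_0,\dots,x_T$, $k$, $\Sigma$.
>
> 1. Choose $s\in\{\lceil T/2\rceil,\dots,T\}$ minimizing $h_s$.
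> 2. Compute $\hat A$ and $\eta$ from $x_0,\dots,x_s$.
> 3. Starting from $m=n$, double $m$ until $p_m/(1+p_m)\le\eta+1/T$.
>
> **Output:** $\tilde A$ given by (7).

Since $p/(1+p)\le\log(1+p)$, Theorem 1 ii) shows that step 3 ends with

$$m\le2n+2T\log\det(I+VP_n).$$

Steps 1 and 2 take $O(Tn^2)$ arithmetic operations and one SVD. Each doubling takes $O(n^3)$ operations, because $C_{2m}=C_m+\hat A^mC_m(\hat A^m)^\intercal$. The total is $O(Tn^2+n^3\log m)$.

For $k=n$ no SVD is needed. On rational inputs, $m$ and the bit lengths of all intermediate matrices are then polynomial in the input size, and the output is exactly strictly stable.

### 4.3 Statistical Guarantees

For a failure probability $\beta\in(0,1/2]$, let

$$L=n+k^2\log(2n/\beta).$$

We first take $B=I$. Any known $\Sigma\succ0$ reduces to this case by a change of coordinates, which preserves the rank, the spectrum and the KL divergence.

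**Theorem 2.** *Let $B=I$, $\rho(A)\le1$, $\operatorname{rank}(A)\le k$ and $T\ge CL(k+H)$. With probability at least $1-\beta$, Algorithm 1 returns a strictly stable matrix of rank at most $k$ such that*

$$\mathrm{KL}\big(\mathsf P^H_{A,I}\,\|\,\mathsf P^H_{\tilde A,I}\big)\le C\,\frac{kLH}{T},\qquad\|\tilde A-A\|\le C\sqrt{\frac LT},\qquad\|\tilde A-\hat A\|_F\le C\,\frac LT.$$

By Pinsker's inequality, $T=CkLH/\varepsilon^2$ snapshots suffice for a TV error $\varepsilon\le1$. The algorithm does not need to know $H$.

For $k=n$, a spectral-norm error $\varepsilon$ is reached with $O(n^2\log(2n/\beta)(n+\varepsilon^{-2}))$ snapshots. Bound (4) asks for $\tilde O(n^2\tau^2/((1-r^2)\varepsilon^2))$ snapshots when $\Sigma=I$.

The next result allows the covariance to be unknown and singular.

**Theorem 3.** *Let $k=n$, let $(A,B)$ be controllable with $\rho(A)\le1$, and let $T\ge CL(n+H)$. Run Algorithm 1 with*
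$$\hat\Sigma=T^{-1}\mathbf Y_T(I-\Pi_T)\mathbf Y_T^\intercal$$
*in place of $\Sigma$. With probability at least $1-\beta$, the output is strictly stable, the columns of $\tilde A-A$ lie in the range of $B$, and*

$$\mathrm{KL}\big(\mathsf P^H_{A,\Sigma}\,\|\,\mathsf P^H_{\tilde A,\hat\Sigma}\big)\le C\,\frac{dLH}{T}.$$

No quantitative controllability is required. When $x_0=0$, even the qualitative assumption can be dropped: one works in the span of the data, which equals the reachable subspace on the event of the theorem. For singular $\Sigma$, the statement presumes exact observations and exact arithmetic. Applied to a vector autoregression in companion form, it returns a strictly stable autoregression of the same order.

Both theorems are proved in Appendix B. The following lower bound is proved in Appendix E.

**Proposition 1.** *Let $nk\ge24$, $0<\varepsilon\le1/1400$, $B=I$ and $x_0=0$. Suppose that, for every $A$ with $\operatorname{rank}(A)\le k$ and $\|A\|\le1/2$, an estimator returns with probability at least $2/3$ a distribution within TV distance $\varepsilon$ of $\mathsf P^H_{A,I}$. Then $T\ge c\,nkH/\varepsilon^2$.*

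At constant confidence and for $k^2\log(2n)\le n$, the sample complexity is therefore $\Theta(nkH/\varepsilon^2)$, and a tractable proper learner attains it. For larger $k$, our bounds differ by a factor $O(k^2\log(2n)/n)$. This factor comes from the analysis of $\hat A$. The stabilization term $3(Hp)^2$ only requires $T\ge CLH/\varepsilon$.

## 5 Evaluation on Toy Models

Two examples with $n=2$, $B=I$ and $x_0=0$ show that simpler ways of enforcing stability have no uniform guarantee. We use the fact that, by (3), the KL error of a matrix $F$ is at least $\frac12\|F-A\|_F^2$.

**Setting i): the Yule–Walker estimator.** Let $A=b\,e_1e_2^\intercal$, so that $\rho(A)=0$, and fix $s=T\ge3$. The Yule–Walker estimator is $\mathbf Y\mathbf X^\intercal(V+x_Tx_T^\intercal)^{-1}$, which is equivariant under changes of coordinates.

Divide the first coordinate by $b$ and let $b\to\infty$ with the noise fixed. The snapshots tend to $y_t=(u_{t-2},u_{t-1})^\intercal$, where $u_j=e_2^\intercal w_j$ and $u_j=0$ for $j<0$. With $V$ and $h_T$ computed from the $y_t$, the $(1,2)$ entry of the original estimate, divided by $b$, tends to

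$$1-\frac{u_{T-1}\,e_2^\intercal V^{-1}y_T}{1+h_T}.$$

This limit differs from $1$ almost surely. For every fixed $T$, the KL error therefore diverges with $b$. The bound of Theorem 2 does not involve $b$.

**Setting ii): rescaling.** Let $b\ge1$, $T\ge6H$, and

$$A=\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad F=\begin{pmatrix}1&b\\(bT^2)^{-1}&1\end{pmatrix}.$$

Since $e_1^\intercal\Gamma_te_1\le b^2t^3$, the KL error of $F$ is at most $\frac12(H/T)^4$. Its eigenvalues are $1\pm1/T$. The rescaled matrix $F/\rho(F)$ has KL error at least $b^2/(2(T+1)^2)$, which is unbounded in $b$.

Now apply (7) to $F$. The ratio $\det C_{m+1}/\det C_m=\det(I+P_m)$ is non-increasing, and $\det C_m$ is of order $(1+1/T)^{2m}$. Hence $p_m\le3/T$ for large $m$. The proofs of stability and of Theorem 1 iii) do not use (5), so the result is strictly stable with KL error at most $30(H/T)^2$, for every $b$.

## 6 Conclusion

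On a single trajectory, the exact low-rank least-squares solution misses a Lyapunov inequality by one snapshot only. We have turned this fact into a bound on the cost of stabilization. It yields a polynomial-time proper learner for fully observed stable Gaussian systems, with a sample size independent of the system and optimal for $k^2\log(2n)\le n$. The optimal dependence on larger ranks remains open. The argument needs consecutive snapshots, and it makes no claim about unrelated snapshot pairs or hidden states.

## Appendix A. Proof of Theorem 1

Write $P=P_m$ and $K=-B^\intercal(\hat A^m)^\intercal C_{m+1}^{-1}\hat A^{m+1}$, so that $\tilde A=\hat A+BK$.

Consider the controlled recursion $z_{t+1}=\hat Az_t+Bu_t$. By the formula for minimum-norm solutions of linear systems, $\|z\|_{P_m}^2$ is the least energy $\sum_t\|u_t\|_2^2$ that steers $z$ to $0$ in $m$ steps. Appending a zero control shows that $P_{m+1}\preceq P_m$.

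The first optimal control for $m+1$ steps is $Kz$. It minimizes $\|u\|_2^2+\|\hat Az+Bu\|_P^2$, and the minimum is $\|z\|^2_{P_{m+1}}$. The first-order condition gives

$$K=-B^\intercal P\tilde A,\qquad \tilde A=(I+\Sigma P)^{-1}\hat A, \tag{8}$$

and therefore

$$P_{m+1}=K^\intercal K+\tilde A^\intercal P\tilde A=\hat A^\intercal P\tilde A=\hat A^\intercal(I+P\Sigma)^{-1}P\hat A. \tag{9}$$

The matrix $S=P^{1/2}\Sigma P^{1/2}$ has trace $p$, so $S\preceq pI$. Thus $P\Sigma P\preceq pP$ and

$$(I+P\Sigma)^{-1}P=P^{1/2}(I+S)^{-1}P^{1/2}\succeq P/(1+p).$$

Together with (8), (9) and $P_{m+1}\preceq P$, this yields

$$K^\intercal K\preceq pP,\qquad\hat A^\intercal P\hat A\preceq(1+p)P. \tag{10}$$

**Part i).** The rank is preserved by (8). Suppose that $\tilde Av=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. Then

$$v^*Pv\ge v^*P_{m+1}v=\|Kv\|_2^2+|\lambda|^2v^*Pv.$$

Hence $Kv=0$ and $(P-P_{m+1})v=0$. By (8) and (9), the vector $y=Pv$ satisfies $B^\intercal y=0$ and $y=\lambda\hat A^\intercal y$. It follows that $C_ny=0$, so $y=0$, and then $\hat A^mv=0$. But $Kv=0$ also gives $\hat Av=\lambda v$, a contradiction.

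**Part ii).** Let $\phi_j=\log\det(I+VP_j)\ge0$ and $E=\Sigma+x_sx_s^\intercal$. Identity (9) holds for every index $j\ge n$. With Sylvester's determinant identity and (6), it gives

$$\phi_{j+1}+\log\det(I+P_j\Sigma)=\log\det\big(I+P_j(\Sigma+\hat AV\hat A^\intercal)\big)\le\log\det\big(I+P_j(V+E)\big).$$

By concavity of $\log\det$, the right-hand side is at most

$$\phi_j+\operatorname{tr}\Big(E\,P_j^{1/2}\big(I+P_j^{1/2}VP_j^{1/2}\big)^{-1}P_j^{1/2}\Big)\le\phi_j+\operatorname{tr}(EV^{-1})=\phi_j+\eta.$$

The inequality uses $N(I+N^\intercal N)^{-1}N^\intercal\preceq I$ with $N=V^{1/2}P_j^{1/2}$. For $j\le m$ we have $\det(I+P_j\Sigma)\ge1+p_j\ge1+p$. Summing over $j=n,\dots,m$ proves the claim.

**Part iii).** Let $(\xi_t)$ follow (1) with $A=\hat A+BD$ and $\xi_0=0$, all matrices being held fixed. Put $\mu_t=\mathbb E\|\xi_t\|_P^2$. By (10), $B^\intercal PB\preceq pI$ and the Cauchy–Schwarz inequality,

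$$\|\hat Az+Bu\|_P^2\le\big(\sqrt{1+p}\,\|z\|_P+\sqrt p\,\|u\|_2\big)^2\le(1+p)^2\|z\|_P^2+(1+p)\|u\|_2^2.$$

The independent noise adds $\operatorname{tr}(\Sigma P)=p$, so

$$\mu_{t+1}\le(1+p)^2\big(\mu_t+\mathbb E\|D\xi_t\|_2^2+p\big).$$

Since $(1+p)^{2H}\le e$, we obtain $\mu_t\le e(|D|_H^2+Hp)$ for $t\le H$. Then (10) gives

$$|K|_H^2\le p\sum_{t<H}\mu_t\le eHp\,\big(|D|_H^2+Hp\big).$$

Consequently,

$$|K-D|_H^2\le2|D|_H^2+2|K|_H^2\le5|D|_H^2+6(Hp)^2. \tag{11}$$

Since $\tilde A-A=B(K-D)$, the claim follows from (3).

**Part iv).** When $B=I$, (10) gives $\|K\|_F^2\le p\operatorname{tr}P=p^2$. By (8), the rows of $K\mathbf X$ lie in the row space of $[\mathbf Z]_k$. This space is orthogonal to the rows of $\mathbf Y-\mathbf Z$ and to those of $\mathbf Z-[\mathbf Z]_k$. Therefore

$$\|\mathbf Y-\tilde A\mathbf X\|_F^2=\|\mathbf Y-\hat A\mathbf X\|_F^2+\|K\mathbf X\|_F^2,$$

and the last term is at most $p^2\|\mathbf X\|^2$. ∎

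## Appendix B. Proofs of Theorems 2 and 3

We use two lemmas, proved in Appendices C and D. The first limits the growth of Gramians in terms of the rank alone.

**Lemma 1.** *Let $\rho(A)\le1$, $\operatorname{rank}(A)\le k$ and $\Sigma\succeq0$. Put $R_t=\sum_{j=1}^{t-1}A^j\Sigma(A^j)^\intercal$. For $k+1\le\ell\le T$,*
$$R_T\preceq(11T/\ell)^{3k}R_\ell.$$

**Lemma 2.** *Let $(A,B)$ be controllable, with $\rho(A)\le1$ and $\operatorname{rank}(A)\le k$, and let $T\ge CL(k+H)$. With probability at least $1-\beta$, for all $s\in\{\lceil T/2\rceil,\dots,T\}$ the matrix $V_s$ is invertible and*
$$V_s\succeq cT\,\Gamma_H,\qquad\|\mathbf W_s\Pi_s\|^2\le CL,$$
*and the minimum of $h_s$ over this range is at most $CL/T$.*

**Proof of Theorem 2.** We work on the event of Lemma 2, with $s$ chosen by the algorithm. We have $\mathbf Z=A\mathbf X+\mathbf W\Pi$, and $A\mathbf X$ has rank at most $k$. Hence $\|\mathbf Z-[\mathbf Z]_k\|\le\|\mathbf W\Pi\|$, and

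$$\|(\hat A-A)\mathbf X\|\le2\|\mathbf W\Pi\|\le C\sqrt L.$$

The matrix $\hat A-A$ has rank at most $2k$, and $V\succeq cT\Gamma_H\succeq cTI$. It follows that

$$\|\hat A-A\|^2\le\frac{CL}T,\qquad|\hat A-A|_H^2\le\frac H{cT}\|(\hat A-A)\mathbf X\|_F^2\le\frac{CkLH}T.$$

Moreover, $\eta\le CL/T+n/(cT)$. The stopping rule then gives $p\le2(\eta+1/T)\le CL/T$. In particular $Hp\le1/2$, provided that the constant in the condition on $T$ is large enough. Theorem 1 i), iii) and iv) now give all the claims, using $(Hp)^2\le Hp$. ∎

**Proof of Theorem 3.** We apply Lemma 2 with $\beta/2$, which changes $L$ by at most a constant factor. Since $\mathbf X_T(I-\Pi_T)=0$,

$$\hat\Sigma=B\Omega B^\intercal,\qquad\Omega=T^{-1}\mathbf W_T(I-\Pi_T)\mathbf W_T^\intercal.$$

With probability at least $1-2e^{-u^2/2}$, all singular values of $\mathbf W_T$ lie within $\sqrt d+u$ of $\sqrt T$ [3]. Take $u^2=2\log(4/\beta)$. Together with Lemma 2, this gives, with probability at least $1-\beta$,

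$$\|\Omega-I\|\le C\sqrt{L/T}\le1/2.$$

Set $\hat B=B\Omega^{1/2}$. For $k=n$ we have $\hat A=A+B\mathbf W\mathbf X^\dagger$. Thus $A=\hat A+\hat BD$ with $D=-\Omega^{-1/2}\mathbf W\mathbf X^\dagger$. State feedback preserves controllability, so Theorem 1 applies to $(\hat A,\hat B)$. Since $\hat\Sigma\preceq2\Gamma_H$, we obtain $p\le CL/T$ and $Hp\le1/2$ as before. Furthermore,

$$|D|_H^2\le\frac{2H}{cT}\|\mathbf W\Pi\|_F^2\le\frac{CdLH}T.$$

The Gramians of $(A,\hat B)$ and $(A,B)$ agree within a factor $2$. Applying (11) with $\hat B$ therefore yields $|K-D|_H^2\le CdLH/T$, where $\tilde A-A=\hat B(K-D)$. By the chain rule, the divergence to be bounded equals

$$\tfrac12|K-D|_H^2+\tfrac H2\big(\operatorname{tr}\Omega^{-1}-d+\log\det\Omega\big).$$

For $\omega\ge1/2$ we have $\omega^{-1}-1+\log\omega\le2(\omega-1)^2$. The second term is thus at most $CdLH/T$. ∎

## Appendix C. Proof of Lemma 1

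The proof uses the interpolation argument of Turán's power sum method [27]. Let $q=\lfloor(\ell-1)/k\rfloor\ge1$. Then

$$\ell-1\ge kq\ge\max(k,\ell-k)\ge\ell/2.$$

The range of $A$ is invariant under $A$ and has dimension at most $k$. By the Cayley–Hamilton theorem, there is a real monic polynomial $\chi$ of degree $k$, with roots $\lambda_1,\dots,\lambda_k$ in the closed unit disk, such that $\chi(A^q)A=0$.

Write $j\in\{1,\dots,T-1\}$ as $j=i+aq$, with $1\le i\le q$ and $0\le a\le2kT/\ell$. By Newton's formula, the remainder of $z^a$ modulo $\chi$ is

$$\sum_{b=0}^{k-1}\alpha_bz^b=\sum_{r=0}^{k-1}\delta_r\prod_{u=1}^r(z-\lambda_u).$$

Here $\delta_r$ is the sum of all monomials of degree $a-r$ in $\lambda_1,\dots,\lambda_{r+1}$, so $|\delta_r|\le\binom ar$. With $\theta=\ell/(4T)$,

$$\sum_b|\alpha_b|\le\sum_{r<k}\binom ar2^r\le\theta^{-k}(1+2\theta)^a\le(11T/\ell)^k=:\Lambda.$$

We have $A^j=\sum_b\alpha_bA^{i+bq}$. The Cauchy–Schwarz inequality gives

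$$A^j\Sigma(A^j)^\intercal\preceq\Lambda^2\sum_{b=0}^{k-1}A^{i+bq}\Sigma(A^{i+bq})^\intercal.$$

For fixed $a$, the sum of the right-hand side over $i$ is at most $\Lambda^2R_\ell$. There are at most $3kT/\ell\le\Lambda$ values of $a$. ∎

## Appendix D. Proof of Lemma 2

We combine Lemma 1 with the block small-ball method of [22], which builds on [15]. By conditioning, we may assume that $x_0$ is deterministic. Let $C_1\ge3$ be an absolute constant to be fixed below, and set

$$s_0=\lceil T/2\rceil,\qquad N=\lceil C_1L\rceil,\qquad\ell=\lfloor T/(4N)\rfloor,\qquad\kappa=(8k/\beta)(88N)^{3k}.$$

The condition on $T$ ensures that $\ell\ge\max(H,k+1)$ and $T/\ell\le8N$. By Lemma 1, $R_T\preceq(88N)^{3k}R_\ell$. Since $\Gamma_T=\Sigma+R_T\succ0$, this also shows that $\Gamma_\ell\succ0$.

Write $x_t=A^tx_0+y_t$, and define the deterministic matrices

$$J_s=\sum_{t<s}A^tx_0(A^tx_0)^\intercal,\qquad M=\Gamma_\ell+\frac{J_{s_0}}{8\kappa T}.$$

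Lemma 1, applied to $x_0x_0^\intercal$, gives $J_T\preceq22^{3k}J_{s_0}$.

**Upper bound on $V_T$.** We have $y_0=0$ and $y_t=Bw_{t-1}+Ay_{t-1}$. With probability at least $1-e^{-T/2}\ge1-\beta/4$, we have $\|\mathbf W_T\|^2\le9T$ [3].

The vector $Ay_{t-1}$ is centred with covariance $R_t\preceq R_T$, and $R_T$ has rank at most $k$. By Markov's inequality, $\sum_{1\le t<T}\|Ay_{t-1}\|_{R_T^\dagger}^2\le4kT/\beta$ with probability at least $1-\beta/4$. On these two events,

$$\sum_{t<T}y_ty_t^\intercal\preceq18T\Sigma+(8k/\beta)TR_T\preceq\kappa T\,\Gamma_\ell. \tag{12}$$

Consequently $V_T\preceq T\bar M$, where

$$\bar M=36M+Q,\qquad Q=(16k/\beta)R_T+2J_T/T.$$

The matrix $Q$ has rank at most $k+1$ and satisfies $Q\preceq2\kappa^2M$. Since $L\le(2n/\beta)^3$,

$$\Delta:=\log\frac{\det\bar M}{\det M}\le n\log36+(k+1)\log(1+\kappa^2)\le C_2L\log C_1, \tag{13}$$

where $C_2$ is absolute and does not depend on $C_1$.

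**Lower bound on $V_{s_0}$.** Let $\mathcal S$ be the set of vectors $v$ with $\|v\|_M=1$ and $\|v\|_{\Gamma_\ell}^2\ge1/2$. Fix $v\in\mathcal S$, and split the times $0,\dots,2N\ell-1$ into $N$ blocks of length $2\ell$.

Condition on the trajectory up to the start of a block. For each $t$ in the second half of that block, $v^\intercal x_t$ is Gaussian with variance at least $1/2$. Whatever its mean, $(v^\intercal x_t)^2<1/32$ with probability at most $1/5$. By Markov's inequality, the block contributes at least $\ell/64$ to $\|v\|_{V_{s_0}}^2$ with conditional probability at least $3/5$. The Azuma–Hoeffding inequality then gives

$$\|v\|_{V_{s_0}}^2\ge N\ell/128\ge T/1024, \tag{14}$$

except with probability at most $e^{-N/50}$.

Take a maximal $1/64$-separated subset of $\mathcal S$ for the norm $\|\cdot\|_{\bar M}$. Since $\bar M\succeq M$, a volume comparison bounds its size by $129^ne^{\Delta/2}$. By (13), we can fix $C_1$ so that $129^ne^{\Delta/2-N/50}\le\beta/4$. Outside an event of this probability, (14) holds on the whole subset. Since $V_{s_0}\preceq T\bar M$, the triangle inequality gives $\|v\|_{V_{s_0}}\ge\sqrt T/64$ for every $v\in\mathcal S$.

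If $\|v\|_M=1$ and $v\notin\mathcal S$, then $\|v\|_{J_{s_0}}\ge2\sqrt{\kappa T}$. By (12) and the triangle inequality, $\|v\|_{V_{s_0}}\ge\sqrt{\kappa T}$. Altogether, with probability at least $1-3\beta/4$,

$$U:=2^{-12}TM\preceq V_s\preceq T\bar M\qquad(s_0\le s\le T). \tag{15}$$

This proves the first claim, because $M\succeq\Gamma_\ell\succeq\Gamma_H$.

**Leverage.** We use the classical determinant identity of [11]. With (13) and (15), it gives

$$\sum_{s=s_0}^{T-1}\log(1+h_s)=\log\frac{\det V_T}{\det V_{s_0}}\le CL.$$

The sum has at least $T/3$ terms, and $L/T$ is small. Hence $\min_sh_s\le CL/T$.

**Noise.** We use the self-normalized inequality [1, Theorem 1]. For a fixed unit vector $u$ and a deterministic $U\succ0$, it states that with probability at least $1-\delta$, simultaneously for all $s$,

$$\Big\|\sum_{t<s}(u^\intercal w_t)x_t\Big\|^2_{(U+V_s)^{-1}}\le\log\frac{\det(U+V_s)}{\det U}+2\log\frac1\delta.$$

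Apply it with $\delta=5^{-d}\beta/4$ on a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Under (15), the right-hand side is at most $CL$, and $V_s^{-1}\preceq2(U+V_s)^{-1}$. Passing from the net to the sphere gives

$$\|\mathbf W_s\Pi_s\|^2=\|\mathbf W_s\mathbf X_s^\intercal V_s^{-1/2}\|^2\le CL.$$

The failure probabilities sum to at most $\beta$. ∎

## Appendix E. Proof of Proposition 1

We use [4, Theorem 1.1]: the TV distance between centred Gaussians with covariances $S_1,S_2\succ0$ is at least

$$\tfrac1{100}\min\big\{1,\ \|S_2^{1/2}(S_1^{-1}-S_2^{-1})S_2^{1/2}\|_F\big\}.$$

The precision matrix of $\mathsf P^H_{A,I}$ is $M_A^\intercal M_A$, where $M_A$ is block bidiagonal with $I$ on the diagonal and $-A$ below it. If $\|A\|\le1/2$, the covariance is at least $\frac49I$. The precision matrix has $2(H-1)\ge H$ off-diagonal blocks equal to $-A$ or $-A^\intercal$. For two such matrices, we deduce

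$$\mathrm{TV}\big(\mathsf P^H_{A,I},\mathsf P^H_{A',I}\big)\ge\tfrac1{100}\min\big\{1,\ \tfrac49\sqrt H\,\|A-A'\|_F\big\}.$$

The Varshamov–Gilbert bound [26, Lemma 2.9] provides at least $2^{nk/8}$ sign matrices of size $k\times n$ at mutual Hamming distance at least $nk/8$. Multiply them by $a/\sqrt{nkH}$, with $a=700\varepsilon\le1/2$, and append zero rows.

The resulting matrices have rank at most $k$ and Frobenius norm $a/\sqrt H$. Their mutual Frobenius distances are at least $a/\sqrt{2H}$. Their $H$-step laws are thus at TV distance at least $a/320>2\varepsilon$, so the estimator identifies the true one with probability at least $2/3$.

For each of them $\Gamma_t\preceq\frac43I$, and (3) gives

$$\mathrm{KL}\big(\mathsf P^T_{A,I}\,\|\,\mathsf P^T_{0,I}\big)\le\frac{2Ta^2}{3H}.$$

Fano's inequality [18] then requires

$$\frac{2Ta^2}{3H}\ge\Big(\frac{nk}{12}-1\Big)\log2\ge\frac{nk}{24}\log2,$$

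which is the claim. Related testing arguments for linear systems are surveyed in [24]. ∎
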